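# Random Projections for Isomap: Fewer Measurements than a Stable Embedding Needs

Claude

*Autonomous unpublished manuscript*

## Abstract

Hegde, Wakin and Baraniuk proved that the residual variance of Isomap on a $K$-dimensional manifold survives random projection. Their proof, even with the best later embedding theorems, needs at least order $K/\epsilon^2$ measurements for accuracy $\epsilon$. First, we show that $O(\epsilon^{-2}[K\log(1+\epsilon\Lambda^2)+\log(1/\rho)])$ measurements preserve the residual variance, and the geodesic distances in mean square, with probability $1-\rho$. Here $\Lambda$ depends only on diameter, reach and curvature. The cost of the dimension thus falls from $K/\epsilon^2$ to $K/\epsilon$ for fixed $\Lambda$. Second, we show that for the geodesic distances this bound is optimal in $K$, $\epsilon$, $\Lambda$ and $\rho$ simultaneously.

## 1 Introduction

Signals with many coordinates are often governed by a few parameters, and so trace out a $K$-dimensional manifold $\mathcal M\subset\mathbb R^N$. Isomap [2] looks for these parameters by estimating geodesic distances between samples. When acquisition or transmission is expensive, one would like to run it on $M\ll N$ random linear measurements of each sample.

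Hegde, Wakin and Baraniuk [1] justified this practice. Their manifold learning theorem [1, Theorem 3.2] states that, with probability $1-\rho$, projection raises the residual variance by at most $C(n)\Gamma^2\epsilon$, where $n$ is the sample size and $\Gamma$ the diameter of the data. It requires $M$ of order $K\log(NV/\tau)\log(1/\rho)/\epsilon^2$, where $V$ is the volume and $\tau$ the reach. The proof rests on the stable embedding theorem of Baraniuk and Wakin [3]. That theorem was sharpened by Clarkson [4], Eftekhari and Wakin [5], Dirksen [6], and Iwen, Schmidt and Tavakoli [7]. The best resulting bound that we know of is

$$M\ge C\,\frac{H+\log(2/\rho)}{\epsilon^2},\qquad H=K+\log_+\frac{V}{\omega_K\tau^K},\tag{1}$$

where $\omega_K$ is the volume of the unit $K$-ball. This route cannot go below $K/\epsilon^2$, which a Gaussian matrix needs merely to embed one tangent space with distortion $\epsilon$.

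Isomap, however, needs its distances to be accurate only on average. For *Euclidean* distances, $O(1/\epsilon^2)$ measurements achieve this on any data set [8]. Geodesic distances are harder, because a shortest path is chosen after the projection is drawn, and it seeks out the places and directions that have shrunk most. How much can it gain?

We determine the answer. First, we prove a Johnson–Lindenstrauss tail bound for the geodesic distance to a random point. Second, we deduce the Isomap theorem with $H$ in (1) replaced by $\min\{H,K\log(1+\epsilon\Lambda^2)\}$. Third, we construct manifolds on which shortest paths gain as much as this bound allows.

Section 2 recalls the necessary facts. Section 3 states the upper bounds and Section 4 the lower bound. Section 5 discusses what remains open. All proofs are in the Appendix.

## 2 Background

Throughout, $\mathcal M\subset\mathbb R^N$ is smooth, compact, connected and without boundary, of dimension $K\ge2$. We write $d$ for its geodesic distance, $D$ for its geodesic diameter and $\mu$ for its uniform probability measure. The letters $C,c$ denote positive absolute constants that may change between occurrences.

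Reach $\tau$ has the following consequences [9, 10]. The second fundamental form has norm at most $1/\tau$, the sectional curvatures lie in $[-2/\tau^2,1/\tau^2]$, and the injectivity radius is at least $\pi\tau$. Also, $d(a,b)\le2|a-b|$ whenever $|a-b|\le\tau/2$.

A *random projection* $\Phi$ is either $\sqrt{N/M}$ times a uniformly random $M\times N$ orthoprojector, or a matrix with independent $\mathcal N(0,1/M)$ entries. Let $d_\Phi(x,y)$ be the infimum of $\int|\Phi\dot\sigma|$ over curves $\sigma$ in $\mathcal M$ from $x$ to $y$. When $\Phi$ embeds $\mathcal M$, this is the geodesic distance on $\Phi\mathcal M$.

**Definition 2.1** *Given $X=\{x_1,\dots,x_n\}$ and a radius $r$, join points at Euclidean distance at most $r$ by an edge of that length. Let $\hat d$ be the shortest-path distance and $\Gamma=\max_{i,j}\hat d(x_i,x_j)$. With $J=I-\frac1n\mathbf 1\mathbf 1^T$, put $B=-\frac12J[\hat d(x_i,x_j)^2]J$. The residual variance in target dimension $k$ is*

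$$R=\frac1n\min_{Y\in\mathbb R^{n\times k}}\|B-YY^T\|_F .$$

*The same construction on $\Phi X$ gives $\hat d_\Phi$, $B_\Phi$ and $R_\Phi$.*

As in [1], the residual variance is the loss of classical multidimensional scaling. A minimizer $Y$ is the Isomap embedding.

Let $\mathcal S$ be the closure of the set of unit secants $(a-b)/|a-b|$ of $\mathcal M$. It contains all unit tangent vectors. Write $w(T)=\mathbb E\sup_{z\in T}\langle g,z\rangle$, with $g$ standard Gaussian. Bound (1) comes from the following two facts.

**Theorem 2.2** (a) [7, Theorem 4.5] *$w(\mathcal S)\le C\sqrt H$.*

(b) [11, Section 9.1] *Let $\Phi$ be Gaussian and $T$ bounded and symmetric. With probability at least $1-2e^{-t^2}$,*

$$\sup_{z\in T}\big||\Phi z|-|z|\big|\le C\big(w(T)+t\sup_{z\in T}|z|\big)/\sqrt M .$$

## 3 Bounds on the performance of Isomap below the embedding threshold

Choose $\kappa\ge0$ so that all sectional curvatures are at least $-\kappa^2$. This is no restriction, since $\kappa=\sqrt2/\tau$ always works. Define

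$$\Lambda=\frac D\tau\,e^{2\kappa D},\qquad H_\epsilon=\min\{H,\;K\log(1+\epsilon\Lambda^2)\}.$$

For nonnegative curvature, $\Lambda=D/\tau$. Our first result concerns a single distance.

**Theorem 3.1** *Let $0<\epsilon\le1$ and $M\ge CH_\epsilon/\epsilon^2$. Fix $x\in\mathcal M$ and draw $y$ from $\mu$, independently of $\Phi$. Then*

$$\mathbb P\big(|d_\Phi(x,y)-d(x,y)|>\epsilon\,d(x,y)\big)\le Ce^{-c\epsilon^2M}.$$

Up to constants, this is the tail for the length of one fixed vector, although $d_\Phi$ is a minimum over all curves. It leads to our main result.

**Theorem 3.2** *Let $x_1,\dots,x_n$ be drawn independently from a density bounded by $A$ with respect to $\mu$. Fix $0<\epsilon,\rho<1$, and let $\Phi$ be an independent random projection with*

$$M\ge C\,\frac{H_\epsilon+\log(2A/\rho)}{\epsilon^2}.\tag{2}$$

*With probability at least $1-\rho$ over $X$ and $\Phi$, the following holds for every radius $r\le\sqrt\epsilon\,\tau/4$ such that $X$ is $(\epsilon r/8)$-dense in $(\mathcal M,d)$. The distances satisfy*

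$$\frac1{n(n-1)}\sum_{i\ne j}\Big(\frac{\hat d_\Phi(x_i,x_j)}{d(x_i,x_j)}-1\Big)^2\le C\epsilon^2,\tag{3}$$

*and in every target dimension,*

$$|R_\Phi-R|\le\tfrac1n\|B_\Phi-B\|_F\le C\,\Gamma^2\epsilon.\tag{4}$$

For uniform sampling, (2) never asks for more than (1), up to constants. It is always satisfied by

$$M\asymp\frac{\Lambda^2K}{\epsilon}+\frac{\log(2/\rho)}{\epsilon^2}.$$

The coefficient of $1/\epsilon^2$ therefore no longer depends on the manifold. With bounded $\Lambda$ and fixed $\rho$, the saving over (1) is a factor of order $\min\{K,1/\epsilon\}$. At $\epsilon=1/K$, for instance, order $K^2$ measurements replace order $K^3$.

The bound on $B_\Phi-B$ also controls any sum of eigenvalues of $B$. It thus covers such variants of the residual variance, with a constant depending on $n$ as in [1].

The proof shows that, for a typical endpoint, all nearly shortest paths arrive from a narrow set of directions. Toponogov's theorem bounds the size of this set by a quantity whose law is known exactly, because the geodesic flow preserves volume. No convexity or uniqueness of geodesics is assumed.

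Several ingredients have precedents. A $K/\epsilon$ rate is familiar from sketched least squares [12], where convexity confines the near-minimizers. The use of randomness to isolate a minimizer recalls [13]. The exponential moment in Lemma A.3 is a penalized Wills functional, and Lemma A.4 is a min–max relative of Mourtada's comparison theorem for that functional [14]. The passage from curves to graphs follows [16].

## 4 How many random projections are necessary?

We measure the shrinkage of geodesic distances by

$$\Delta(\Phi)^2=\iint\big(1-d_\Phi/d\big)_+^2\,d\mu\,d\mu .$$

**Theorem 4.1** *Let $K\ge2$, $\Lambda_*\ge C$ and $0<\epsilon,\rho\le c$. There is a $K$-dimensional manifold of nonnegative curvature with $D/\tau\le\Lambda_*$ and the following property. If a Gaussian $\Phi$ has $\Delta(\Phi)\le\epsilon/3$ with probability at least $1-\rho$, then*

$$M\ge c\,\frac{K\log(1+\epsilon\Lambda_*^2)+\log(1/\rho)}{\epsilon^2}.$$

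The same order is necessary for orthoprojectors when the example is placed in a large enough $\mathbb R^N$, since any fixed set of columns becomes Gaussian in total variation. At any fixed radius, the limit of $\hat d_\Phi$ under denser sampling is at most $d_\Phi$. More samples therefore cannot undo the shrinkage, and for uniform sampling (2) is optimal for conclusion (3).

## 5 Discussion

Isomap remains accurate under projections that distort some tangent directions by far more than the target accuracy. The saving is largest when $\epsilon\Lambda^2$ is small. Theorem 4.1 shows that this dependence on $\Lambda$ is real.

Two questions remain. Our lower bound concerns the distances, and we have not shown that the single number $R$ needs as many measurements. Our examples also have $\kappa=0$, so they do not decide whether the factor $e^{2\kappa D}$ is needed under negative curvature. The separate theorem of [1] on dimension estimation is not addressed here.

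## Appendix: Proofs

### A.1 Preliminaries

Bishop's volume comparison gives $V\le\omega_K(De^{\kappa D})^K$. Since $\Lambda\ge\pi$, we get $H\le K\log(e\Lambda)\le K\log(1+\Lambda^2)$. By concavity,

$$\epsilon H\le H_\epsilon,\qquad H_t\le(t/\epsilon)H_\epsilon\quad(\epsilon\le t\le1).\tag{5}$$

**Lemma A.1** *Let $\mathcal F$ be a family of pairs $(P,a)$, with $P$ a symmetric matrix and $a$ real. The event that $\operatorname{tr}(\Phi P\Phi^T)>a$ for some $(P,a)\in\mathcal F$ is at most 60 times as likely for a scaled orthoprojector as for a Gaussian matrix.*

*Proof.* Write a standard Gaussian matrix as $G=W^{1/2}Q$, where $W=GG^T$ is independent of the uniform orthoprojector $Q$. Fix $Q$ such that $\sqrt{N/M}\,Q$ is in the event, with witness $(P,a)$. Then $\operatorname{tr}(GPG^T)=\operatorname{tr}(WQPQ^T)$ is a linear combination of independent $\chi^2_N$ variables, with mean $N\operatorname{tr}(QPQ^T)>Ma$. Its centered version $Z$ satisfies $\mathbb EZ^4\le15(\mathbb EZ^2)^2$. Unless $Z=0$, Cauchy–Schwarz and Hölder give

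$$\mathbb P(Z\ge0)\ge\frac{(\mathbb E|Z|)^2}{4\,\mathbb EZ^2}\ge\frac{(\mathbb EZ^2)^2}{4\,\mathbb EZ^4}\ge\frac1{60}.\tag{6}$$

When $Z\ge0$, the matrix $G/\sqrt M$ is in the event. ∎

Let $\mathcal E_\epsilon$ be the event that, for all $v,v'\in\mathcal S$,

$$\big||\Phi v|^2-1\big|\le\sqrt{\epsilon/20},\qquad |v-v'|\le\sqrt\epsilon\ \Rightarrow\ |\Phi(v-v')|\le2\sqrt\epsilon .$$

Apply Theorem 2.2 with $t=c\sqrt{\epsilon M}$ to $\mathcal S$ and to the set of these differences, whose width is at most $2w(\mathcal S)$. With Lemma A.1, this gives, in both models,

$$\mathbb P(\mathcal E_\epsilon^c)\le Ce^{-c\epsilon M}\quad\text{if }M\ge CH/\epsilon.\tag{7}$$

By (5), this condition follows from $M\ge CH_\epsilon/\epsilon^2$.

We may assume $\kappa>0$, since replacing $0$ by $1/D$ changes $H_\epsilon$ by a bounded factor. We use Toponogov's hinge theorem [17] in the following form. If a minimizing geodesic of length $a$ and a geodesic of length $b$ leave a point at angle $\phi$, then the distance $l$ between their endpoints satisfies

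$$\cosh\kappa l\le\cosh\kappa a\cosh\kappa b-\sinh\kappa a\sinh\kappa b\cos\phi.\tag{8}$$

### A.2 Directions of nearly shortest paths

Fix $x$. For a unit vector $u\in T_y\mathcal M$, let $\gamma_u(s)=\exp_y(su)$. Define

$$U_s(y)=\{u:d(y,\gamma_u(s))=s\},\qquad\nu_s(u)=\dot\gamma_u(s)\in\mathbb R^N,$$

$$\mathrm{ex}_s(u)=d(x,\gamma_u(s))+s-d(x,y)\ge0 .$$

For $u\in U_s(y)$, the *excess* $\mathrm{ex}_s(u)$ is the cost of a detour through $\gamma_u(s)$.

**Lemma A.2** *On $U_s(y)$, the map $\nu_s$ is Lipschitz with constant $L=C(D/\tau)e^{\kappa D}$.*

*Proof.* On $\{d(p,q)\le\tau\}$, the map $F(p,q)=\exp_q^{-1}p\in\mathbb R^N$ is smooth, with derivative bounded by an absolute constant. Its derivative in $p$ is $(d\exp_q)^{-1}$, bounded by Rauch comparison. Its derivative in $q$ has tangential part $-\operatorname{Hess}\frac12d(p,\cdot)^2$, bounded by Hessian comparison. The normal part is the second fundamental form applied to $F$, of norm at most 1.

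Let $u,u'\in U_s(y)$. For $t\le s$, comparison with the hyperbolic plane through (8) gives

$$d(\gamma_u(t),\gamma_{u'}(t))\le\frac{\sinh\kappa t}\kappa\,\angle(u,u')\le2se^{\kappa D}|u-u'|=:\delta .$$

Put $b=\min\{s,\tau/3\}$, so that $\nu_s(u)=-F(\gamma_u(s-b),\gamma_u(s))/b$. If $\delta<b$, move both arguments along minimizing geodesics to their counterparts for $u'$. They stay within $b+2\delta\le\tau$ of each other, so $|\nu_s(u)-\nu_s(u')|\le C\delta/b$. If $\delta\ge b$, this bound is trivial. Finally, $s/b\le3D/\tau$. ∎

The next lemma is the main step.

**Lemma A.3** *Let $0<s\le\bar\ell$ and $b=\kappa+4/s$. Put*

$$Y=\{y:\bar\ell/2<d(x,y)\le\bar\ell\},\qquad Y^+=\{y:\bar\ell/4<d(x,y)\le2\bar\ell\},$$

*and $Y_s=\{y\in Y:d(x,y)\ge s\}$. For $\lambda,p>0$ and $g$ standard Gaussian in $T_y\mathcal M$,*

$$\int_{Y_s}\mathbb E\exp\sup_{u\in U_s(y)}\big[\lambda\langle g,u\rangle-p\,\mathrm{ex}_s(u)\big]\,d\mu(y)\le2\mu(Y^+)\,e^{\lambda^2/2}\Big(1+\frac{128\,b\lambda^2}p\Big)^{2K}.$$

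*Proof.* **Step 1: a pointwise inequality.** Take $y\in Y_s$, a unit vector $v\in T_y\mathcal M$ and $0<\eta\le1/b$. Let $(y',v')$ be the image of $(y,v)$ under the geodesic flow for time $\eta$. Since $\eta\le s/4$, we have $y'\in Y^+$. Let $u'=u'(y')$ be the initial direction of a minimizing geodesic from $y'$ to $x$; it is unique for almost every $y'$. For $u\in U_s(y)$, set

$$q=1-\langle u,v\rangle,\quad q'=1-\langle u',v'\rangle,\quad z=\gamma_u(s),\quad\ell=d(x,y),\quad\ell'=d(x,y').$$

Applying (8) at $y$ and at $y'$ gives

$$\cosh\kappa d(z,y')\le\cosh\kappa(s-\eta)+q\sinh\kappa s\,\sinh\kappa\eta,$$

$$\cosh\kappa\ell\le\cosh\kappa(\ell'+\eta)-q'\sinh\kappa\ell'\,\sinh\kappa\eta .$$

Let $\bar\eta=\sinh(\kappa\eta)/\kappa\ge\eta$ and $\theta=\sinh\kappa s/\sinh\kappa(s-\eta)$. From $\coth t\le1+1/t$ we get $1\le\theta\le e^{b\eta}$. From $\ell'\ge s-\eta$ we get $\sinh\kappa\ell'/\sinh\kappa(\ell'+\eta)\ge1/\theta$. Bounding $\cosh$ below by its tangent lines now yields

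$$d(z,y')\le s-\eta+\theta\bar\eta q,\qquad\ell\le\ell'+\eta-\bar\eta q'/\theta .$$

Combine these with $\ell'\le d(x,z)+d(z,y')$ and $d(x,z)=\ell-s+\mathrm{ex}_s(u)$. The result is

$$q'\le e^{2b\eta}\big(q+\mathrm{ex}_s(u)/\eta\big).$$

Given $\beta>0$, choose $\eta=\min\{\beta/p,1/b\}$. Put $\alpha=8b/p$ and $\beta'=\beta/(1+\alpha\beta)$. Since $e^{2t}\le1+8t$ on $[0,1]$ and $e^2<8$, either value of $\eta$ has $p\eta e^{-2b\eta}\ge\beta'$. Hence

$$\beta q+p\,\mathrm{ex}_s(u)\ge p\eta\big(q+\mathrm{ex}_s(u)/\eta\big)\ge\beta'q'.\tag{9}$$

The right side does not depend on $u$.

**Step 2: averaging.** Write $g=|g|v$, condition on $|g|$, and take $\beta=\lambda|g|$. By (9), the supremum in the lemma is at most $\beta-\beta'q'$. The time $\eta$ does not depend on $(y,v)$, so by Liouville's theorem $(y,v)\mapsto(y',v')$ preserves the uniform measure on the unit tangent bundle. The conditional integral is therefore at most

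$$\mu(Y^+)\,e^\beta I(\beta'),\qquad I(\beta):=\mathbb E\,e^{-\beta(1-t)},$$

where $t$ is one coordinate of a uniform point of $S^{K-1}$.

**Step 3: comparing $I(\beta')$ with $I(\beta)$.** Let $\mathbb E_\beta$ be expectation under the law of $t$ tilted by $e^{\beta t}$. Then $-(\log I)'(\beta)=\mathbb E_\beta(1-t)\le1$. Integration by parts on the sphere gives $\beta\,\mathbb E_\beta(1-t^2)=(K-1)\mathbb E_\beta t$. Also $1-t\le1-t^2+2t_-$ and $\mathbb E_\beta t_-\le1/(e\beta)$. Thus

$$-(\log I)'(\beta)\le\min\{1,K/\beta\}\le\frac{2K}{K+\beta}.$$

Integrating, and using $\beta-\beta'=\alpha\beta\beta'$,

$$\frac{I(\beta')}{I(\beta)}\le\Big(\frac{K+\beta}{K+\beta'}\Big)^{2K}\le\Big(1+\frac{\alpha\beta^2}{K+\beta}\Big)^{2K}.$$

If $|g|\le2\sqrt K+8\lambda$, then $\beta^2/(K+\beta)\le16\lambda^2$. Since $\mathbb E[e^\beta I(\beta)]=e^{\lambda^2/2}$, this range contributes at most half of the claimed bound. For larger $|g|$, the integrand is at most $e^{\lambda|g|}\le e^{|g|^2/4-K/2}$. The last function has mean $(2/e)^{K/2}\le1$, so that range contributes at most $\mu(Y)\le\mu(Y^+)$. ∎

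**Lemma A.4** *Let $U\subset S^{K-1}$ be compact, $\nu:U\to S^{N-1}$ be $L$-Lipschitz and $\psi:U\to\mathbb R$ be continuous. Let $G\in\mathbb R^{M\times N}$, $h\in\mathbb R^M$ and $g\in\mathbb R^K$ be standard Gaussian. For $t>0$,*

$$\mathbb E\exp\sup_u\big[-t|G\nu(u)|-\psi(u)\big]\le e^{-t^2L^2/2}\;\mathbb Ee^{-t|h|}\;\mathbb E\exp\sup_u\big[tL\langle g,u\rangle-\psi(u)\big].$$

*Proof.* Gordon's theorem [15] concerns centered Gaussian arrays $X_{uw},X'_{uw}$. Suppose their covariances agree for equal $u$, and those of $X$ are at least those of $X'$ for distinct $u$. Then $\min_u\max_w(X_{uw}+a_u)$ stochastically dominates $\min_u\max_w(X'_{uw}+a_u)$ for all offsets $a_u$. This extends to continuous processes on compact sets by approximation.

For $w\in S^{M-1}$ and an independent standard normal $g_0$, take

$$X_{uw}=\langle w,G\nu(u)\rangle+Lg_0,\qquad X'_{uw}=\langle h,w\rangle-L\langle g,u\rangle .$$

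The covariances differ by $\frac12L^2|u-u'|^2-\frac12\langle w,w'\rangle|\nu(u)-\nu(u')|^2$. This is nonnegative, and zero when $u=u'$. Take $a_u=\psi(u)/t$ and apply the decreasing function $z\mapsto e^{-tz}$. ∎

### A.3 Proof of Theorem 3.1

Write $\ell=d(x,y)$. Let $\gamma$ be a unit-speed minimizing geodesic and $P=\ell^{-1}\int\dot\gamma\dot\gamma^T$. Then $d_\Phi(x,y)\le\ell\,\|\Phi P^{1/2}\|_F$ and $\operatorname{tr}P=1$. Gaussian concentration and Lemma A.1 bound the upper tail by $60e^{-\epsilon^2M/2}$.

For the lower tail, note that $d_\Phi^2=\inf_\sigma\int_0^1|\Phi\dot\sigma|^2$. Lemma A.1 therefore lets us assume $\Phi=G/\sqrt M$. If $H_\epsilon=H$, Theorem 2.2 finishes the proof, so assume $H_\epsilon=K\log(1+\epsilon\Lambda^2)$.

Choose $\bar\ell\in\{2^{-i}D:i\ge0\}$ with $\bar\ell/2<\ell\le\bar\ell$. For $0<s\le\ell$, define

$$a_s=\frac1{8\sqrt{s\bar\ell}},\qquad Z_s=\sup_{u\in U_s(y)}\big[1-|\Phi\nu_s(u)|-a_s\,\mathrm{ex}_s(u)\big],\qquad\bar Z=\frac1\ell\int_0^\ell Z_s\,ds .$$

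Note that $\int_0^\ell a_s\,ds\le1/4$.

**Step 1: all curves.** We claim that on $\mathcal E_\epsilon$,

$$d_\Phi(x,y)\ge\ell\,(1-\epsilon/5-\bar Z).\tag{10}$$

Let $\sigma$ be a unit-speed curve from $x$, stopped on first reaching $y$, of length $\ell+E$. Put $s(t)=d(\sigma(t),y)$. Choose $u\in U_{s(t)}(y)$ with $\gamma_u(s(t))=\sigma(t)$, and let $\nu=\nu_{s(t)}(u)$. Then $\mathrm{ex}_{s(t)}(u)\le E$. The first variation inequality, applied in both time directions, gives $\dot s=\langle\nu,\dot\sigma\rangle$ almost everywhere. Hence $|\dot\sigma+\nu|^2=2(1+\dot s)$.

On each tangent space, the form $\Phi^T\Phi-I$ has norm at most $\delta=\sqrt{\epsilon/20}$. Thus $\big||\Phi\dot\sigma|^2-|\Phi\nu|^2\big|\le2\delta|\dot\sigma+\nu|$, and both norms are at least $3/4$. It follows that

$$|\Phi\dot\sigma|\ge|\Phi\nu|-2\delta\sqrt{1+\dot s}\ge|\Phi\nu|-\frac\epsilon5-\frac{1+\dot s}4 .$$

Let $f(s)=(1/4-Z_s-a_sE)_+$ for $s\le\ell$, and $f(s)=0$ otherwise. Then $|\Phi\nu|\ge3/4+f(s(t))$. The function $s(t)$ is 1-Lipschitz and runs from $\ell$ to $0$. So $\int f(s(t))\,dt\ge\int_0^\ell f$ and $\int(1+\dot s)\,dt=E$. Therefore

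$$\int|\Phi\dot\sigma|\ge\frac34(\ell+E)+\Big(\frac\ell4-\ell\bar Z-\frac E4\Big)-\frac\epsilon5(\ell+E)-\frac E4 .$$

The coefficient of $E$ is $1/4-\epsilon/5>0$, which proves (10).

**Step 2: the tail of $\bar Z$.** Put $t=\epsilon\sqrt M/2$ and $m=\epsilon M/2$. Gaussian concentration and $\mathbb E|h|\ge\sqrt{M-1}$ give $e^m\,\mathbb Ee^{-t|h|}\le2e^{\epsilon^2M/8}$.

Apply Lemmas A.2 and A.4, then Lemma A.3 with $\lambda=tL$ and $p=ma_s$. The factors $e^{\pm\lambda^2/2}$ cancel, and

$$b\lambda^2/p=4\epsilon L^2(4+\kappa s)\sqrt{\bar\ell/s}\le C\epsilon\Lambda^2\sqrt{\bar\ell/s}.$$

We obtain

$$\int_{Y_s}\mathbb E\,e^{mZ_s-F_s}\,d\mu\le4\mu(Y^+)e^{\epsilon^2M/8},\qquad F_s=2K\log\Big(1+C\epsilon\Lambda^2\sqrt{\bar\ell/s}\Big).$$

For $y\in Y$, the average of $\sqrt{\bar\ell/s}$ over $(0,\ell)$ is at most 3. By concavity, the average of $F_s$ is at most $CH_\epsilon$. Jensen's inequality gives

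$$e^{m\bar Z-CH_\epsilon}\le\frac2{\bar\ell}\int_0^{\bar\ell}\mathbf 1_{y\in Y_s}\,e^{mZ_s-F_s}\,ds .$$

Integrate over $Y$ and sum over $\bar\ell$. Each point lies in at most three of the sets $Y^+$, so $\mathbb E_{y,\Phi}\,e^{m\bar Z}\le24e^{CH_\epsilon+\epsilon^2M/8}$. By Markov's inequality,

$$\mathbb P(\bar Z>\epsilon/2)\le24\,e^{CH_\epsilon-\epsilon^2M/8}.$$

Together with (7) and (10), this proves the theorem. ∎

### A.4 Proof of Theorem 3.2

**Geodesic distances.** Let $\xi_{ij}=\min\{1,|d_\Phi(x_i,x_j)/d(x_i,x_j)-1|\}$. By (5), Theorem 3.1 applies at every accuracy $t\in[\epsilon,1]$, giving $\mathbb P(\xi_{ij}>t)\le CAe^{-ct^2M}$. With this same $c$, integration gives

$$\mathbb E\,e^{cM\xi_{ij}^2/2}\le e^{cM\epsilon^2/2}+CA .$$

By convexity, the same bound holds with $\xi_{ij}^2$ replaced by its average over $i\ne j$. By Markov's inequality and (2), that average is at most $2\epsilon^2$ with probability at least $1-\rho/2$. By (7), $\mathcal E_\epsilon$ also holds with probability at least $1-\rho/2$. Assume both events. On $\mathcal E_\epsilon$ the truncation at 1 has no effect.

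**Graph distances.** Suppose $\Phi a$ and $\Phi b$ share an edge. Then $|a-b|\le2r$, so $\ell=d(a,b)\le2|a-b|\le\sqrt\epsilon\,\tau$. The velocities of a unit-speed minimizing geodesic $\gamma$ from $a$ to $b$ thus differ by at most $\sqrt\epsilon$. Hence $f=\Phi\dot\gamma$ stays within $2\sqrt\epsilon$ of its mean $\bar f=\Phi(b-a)/\ell$, and $|\bar f|\ge1/4$. The mean of $|f|^2$ is at most $|\bar f|^2+4\epsilon\le(1+64\epsilon)|\bar f|^2$. So $d_\Phi(a,b)\le(1+32\epsilon)|\Phi(a-b)|$, and summing along a graph path gives $d_\Phi\le(1+32\epsilon)\hat d_\Phi$.

Conversely, two samples with $d_\Phi\le r$ share an edge, so $\hat d_\Phi\le d_\Phi$. Otherwise, cut a $d_\Phi$-shortest curve into at most $3d_\Phi/r$ pieces of projected length at most $r/2$. Move each cut point to a sample within distance $\epsilon r/8$. Each projected chord grows by at most $\epsilon r/2$, and so has length at most $r$. Thus $\hat d_\Phi\le(1+2\epsilon)d_\Phi$. This proves (3).

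**Residual variance.** The same graph argument with $\Phi=I$ gives $d/(1+32\epsilon)\le\hat d\le(1+2\epsilon)d$. All the distances involved are therefore at most $C\Gamma$, and (3) yields

$$\|B_\Phi-B\|_F\le\tfrac12\Big(\sum_{i,j}\big(\hat d_\Phi(x_i,x_j)^2-\hat d(x_i,x_j)^2\big)^2\Big)^{1/2}\le Cn\Gamma^2\epsilon .$$

Finally, $nR$ is the distance from $B$ to a fixed set of matrices, so it is 1-Lipschitz in $B$. This proves (4). ∎

### A.5 Proof of Theorem 4.1

**The manifold.** For an integer $k\ge1$, put $j=\lceil\epsilon k^2\rceil$, $w=\sqrt j/k\le1$ and $\psi(z)=z^{\otimes j}$. Identify $\mathbb C$ with $\mathbb R^2$, and embed $S^1\times S^{K-1}$ by

$$\varphi(\theta,z)=\big(e^{i\theta},\ wz,\ k^{-1}e^{ik\theta}\otimes\psi(z),\ k^{-1}e^{ik\theta}\big).$$

Along a unit-speed great circle, $|\dot\psi|^2=j$ and $|\ddot\psi|^2=3j^2-2j$. The induced metric is therefore the product $3\,d\theta^2+2w^2|dz|^2$. It has nonnegative curvature and $D\le C$, and its unit-speed geodesics have acceleration at most $Ck$.

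The first two blocks give $d(a,b)\le C|a-b|$. Hence $\operatorname{dist}(b-a,T_a\mathcal M)\le Ck|a-b|^2$. By [18, Theorem 4.18], $\tau$ is the infimum of $|a-b|^2/(2\operatorname{dist}(b-a,T_a\mathcal M))$, so $\tau\ge c/k$. Choose $k\asymp\Lambda_*$ with $D/\tau\le\Lambda_*$.

**The confidence term.** Let $P$ be the matrix of Section A.3, averaged over uniform pairs. It has trace 1, and its first $2\times2$ block has trace at least $c$. Its eigenvalues $p_1\ge p_2\ge\cdots$ thus satisfy $p_1\ge c$. Moreover,

$$\iint(d_\Phi/d)^2\,d\mu\,d\mu\le\operatorname{tr}(\Phi P\Phi^T)=\sum_ip_i\,\chi^2_{M,i}/M,$$

with independent chi-square variables. By the argument for (6), the terms with $i\ge2$ sum to at most their mean with probability at least $1/60$. For the first term, use the standard bound $\mathbb P(\chi^2_M\le(1-t)M)\ge ce^{-Ct^2M}$, valid for $0<t\le1/2$, with $t=\epsilon/p_1$.

With probability at least $ce^{-C\epsilon^2M}$, the sum is therefore at most $1-\epsilon$, and then $\Delta\ge\epsilon/2$. For small $\rho$, this forces both $M\ge c\epsilon^{-2}\log(1/\rho)$ and $M\ge\epsilon^{-2}$.

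**A family of detours.** Suppose, for a small constant $c_1$, that

$$\epsilon^{-2}\le M\le c_1\epsilon^{-2}K\log(1+\epsilon k^2).\tag{11}$$

Fix endpoints $(\theta_0,z_0)$ and $(\theta_0+\vartheta,z_1)$ with $\pi/2\le|\vartheta|\le\pi$. Half of all pairs have this form, and their distance is $\ell\asymp1$. Put $h=\min\{1,k\sqrt\epsilon\}$. We construct curves $\sigma_\xi(t)=\varphi(\theta_0+t\vartheta,z_\xi(t))$ between the endpoints, indexed by $\xi\in\Xi$, such that

$$\int_0^1|\dot\sigma_\xi|^2\le\ell^2+C\epsilon,\qquad\Big|\int_0^1\big(\psi(z_\xi)-\psi(z_{\xi'})\big)\Big|\ge ch\quad(\xi\ne\xi'),\tag{12}$$

and $h^2\log|\Xi|\ge cK\log(1+\epsilon k^2)$.

Two opposite caps of angular radius $\phi\le\pi/2$ in $S^{K-1}$ have total measure at most $\sin^{K-1}\phi$. A maximal set with pairwise $|\langle\xi,\xi'\rangle|^j\le1/2$ therefore has at least

$$(1-4^{-1/j})^{-(K-1)/2}\ge(1+j)^{cK}$$

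elements. Their images under $\psi$ are 1-separated.

If $j\ge2$, let $\Xi$ be such a set. Let $z_\xi$ travel geodesically from $z_0$ to $\xi$ in time $1/20$, rest there, and travel to $z_1$ in the final $1/20$. The extra energy is $O(w^2)=O(\epsilon)$, and the separation is at least $0.9-0.2$.

If $j=1$, then (11) forces $K$ to be large. Let $z^0(t)$ be a constant-speed minimizing arc from $z_0$ to $z_1$. Choose $\Xi$ as above in the sphere $S^{K-3}$ orthogonal to its plane, and set

$$z_\xi(t)=\cos(h\sin\pi t)\,z^0(t)+\sin(h\sin\pi t)\,\xi .$$

The extra energy is at most $2\pi^2w^2h^2=2\pi^2\epsilon$, and the separation is at least $\int_0^1\sin(h\sin\pi t)\,dt\ge ch$. This gives (12) in both cases.

Let $C_1$ be a large constant. If $c_1$ is small enough, we may pass to a subset with $|\Xi|=\lceil\exp(C_1\epsilon^2M/h^2)\rceil$. Since $\epsilon\le h^2\le1$, we have $C_1\le\log|\Xi|\le2C_1\epsilon M$.

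**One detour is short.** Write $\dot\sigma_\xi=(v_\xi,a)$, where the last block $a=i\vartheta e^{ik\theta}$ does not depend on $\xi$. Split $\Phi=(\Phi_1,\Phi_2)$ accordingly, and put $T_\xi=\int_0^1v_\xi a^T$. Then

$$\int|\Phi\dot\sigma_\xi|^2=\int|\Phi_1v_\xi|^2+\int|\Phi_2a|^2+2\langle\Phi_2,\Phi_1T_\xi\rangle_F .$$

Since $a\perp e^{ik\theta}$, contracting the two $\mathbb R^2$ indices in the third block of $T_\xi$ gives $\vartheta^2\int\psi(z_\xi)$. By (12), $\|T_\xi-T_{\xi'}\|_F\ge ch$.

For small $\epsilon$, each of the following has probability at least $0.9$.

1. Multiplication by $\Phi_1$ shrinks none of the differences $T_\xi-T_{\xi'}$ by more than half. Each fails with probability at most $e^{-cM}$, so a union bound applies.
2. For at least half of the $\xi$, $\int|\Phi_1v_\xi|^2\le\int|v_\xi|^2+C/\sqrt M$. This follows from Chebyshev's and Markov's inequalities.
3. $\int|\Phi_2a|^2\le\int|a|^2+C/\sqrt M$.

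Condition on a $\Phi_1$ satisfying the first two, and keep only the indices in the second. The cross terms are centered Gaussians with standard deviations at most $C/\sqrt M$ and pairwise $L^2$ distances at least $ch/\sqrt M$. By Sudakov's minoration and Gaussian concentration [11], with probability at least $0.9$ their minimum is at most

$$-ch\sqrt{\log|\Xi|/M}+C/\sqrt M\le(C-c\sqrt{C_1})\,\epsilon .$$

For large $C_1$, with probability at least $1/2$ we thus have

$$d_\Phi^2\le\ell^2+(C-c\sqrt{C_1})\,\epsilon\le(1-\epsilon)^2\ell^2 .$$

The expected fraction of pairs with $d_\Phi\le(1-\epsilon)d$ is therefore at least $1/4$. With probability at least $1/8$ this fraction is at least $1/8$, and then $\Delta>\epsilon/3$. This contradicts the hypothesis when $\rho<1/8$. So (11) fails, and the two lower bounds together give the theorem. ∎
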